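# Data-Driven Control Under Measurement Noise via Self-Consistent Filters: Polynomially Bounded Conservatism for Single-Output Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider output-feedback design for an unknown continuous-time linear plant from one input-output record corrupted by measurement noise of norm at most $\varepsilon$. The order $n$ of the plant and a bandwidth bound $\Omega$ are assumed known. Filter-based methods enclose the plants consistent with such data in an ellipsoid whose size depends on the filter. We compute the filter from the data, by a monotone iteration that stops after polynomially many steps. For single-output plants, with no assumption on excitation, controllability, or signal-to-noise ratio, every point of the resulting ellipsoid is the midpoint of two plants of order $n$ that are consistent at noise level $C\varepsilon$. Here $C=O(d^3\sqrt{1+\Omega\tau})$, where $d$ is the number of coefficients and $\tau$ is the length of the record. This yields a linear matrix inequality that certifies a controller at level $\varepsilon$ and is feasible whenever the plants consistent at level $C\varepsilon$ are quadratically stabilizable. A filter fixed in advance can instead lose a factor of order $(\Omega\tau)^{n/2}$. The design extends to output regulation. For multi-output plants with uniform observability index the certificate remains valid, and a converse is proved under a signal-to-noise condition.

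**Index Terms**—Data-driven control, errors in variables, linear matrix inequalities, non-minimal realizations, output regulation.

## I. Introduction

Direct data-driven control seeks one controller for all plants that the data cannot rule out. If noise of bounded energy enters the plant equation additively, these plants form an ellipsoid, and a linear matrix inequality (LMI) decides whether they are quadratically stabilizable [1], [2]. Measurement noise is harder, because it is multiplied by the unknown coefficients. The consistent plants then form a set that need not be convex, and tractable designs replace it by a larger one. This article bounds what has to be lost in that replacement.

*Filters and Non-Minimal Realizations:* Bosso, Borghesi, Iannelli, Notarstefano, and Teel [3] showed that stable filters of the input and output reconstruct the state of a canonical non-minimal realization. They used it to obtain stabilizers and regulators from exact data without differentiation. The approach has since been developed for general observability indices [4], other filter-based designs [5], and optimal control [6]. Two questions raised in [3, Rem. 3] are how to handle noisy data and how the filter gains then affect the result.

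*Design from Noisy Data:* The closest work is [7]. For a given filter, it assumes an energy bound on the filtered residual and derives an LMI that is exact for the resulting ellipsoid. Under measurement noise, this bound depends on the unknown plant. It is obtained in [7] for one output by placing the filter poles beyond the spectrum of the plant, and is left open for several outputs.

Wakaiki [8] gives an exact condition, using test functions, for noise that is additive in the input-output equation. In discrete time, [9], [10] treat measurement errors as unstructured perturbations of the data matrices, which discards their shift structure. The polynomial optimization approach of [11] retains that structure, at the price of a hierarchy of relaxations. We know of no earlier tractable design whose loss, relative to the plants actually consistent with the record, has a polynomial bound independent of the plant and the data.

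*Iterated Filtering:* Finding the plant that explains a record with the least noise is the global total least squares problem [12]. Classical methods for the related output-error problem repeatedly filter the data with the current estimate [13], [14]. Their classical convergence analysis is local or assumes a high signal-to-noise ratio [15]. Our iteration builds the filter from the entire inverse Gramian. In this respect it resembles the fixed-point iterations for Tyler's estimator [16] and for Lewis weights [17]. Our converse uses random sampling of an ellipsoid, as in the rounding of semidefinite relaxations [18].

*Article Contribution:* We assume a known uniform observability index, a bandwidth bound, and an energy bound on the noise.

1) We give an iteration that returns a filter and an ellipsoid containing all consistent plants that satisfy the bandwidth bound (Theorem 1). It needs no initial estimate and applies to any number of outputs.

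2) For one output and every dataset, each point of this ellipsoid is the midpoint of two plants consistent at level $C\varepsilon$, with $C$ polynomial (Theorem 2). This is the main result. It makes one LMI sufficient for quadratic stabilization at level $\varepsilon$ and necessary at level $C\varepsilon$ (Theorem 3). If plants with complex coefficients are admitted at level $C\varepsilon$, necessity extends to linear time-invariant (LTI) controllers of any order, with no common Lyapunov function. We also obtain an approximation guarantee for total least squares and a design for output regulation.

3) For any number of outputs, we prove a converse with no dependence on $\tau$ under an explicit signal-to-noise condition (Theorem 4).

4) We show that the dependence of the filter on the data is essential. Every filter chosen in advance loses a factor $c_n(\Omega\tau)^{n/2}$ on some dataset, even when the exact noise gain of the true plant is supplied (Theorem 5).

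*Article Organization:* Section II states the problem, and Section III constructs the filter. Sections IV and V treat stabilization and regulation. Section VI covers several outputs and fixed filters, and Section VII concludes. The longer proofs are in the Appendix.

*Notation:* $\mathbb F$ stands for $\mathbb R$ or $\mathbb C$, $|\cdot|$ is the Euclidean or Frobenius norm, and $\operatorname{He}M=M+M^*$. The norm and inner product of $L^2(0,\tau)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\varphi\|_{H^\nu}^2=\sum_{k\le\nu}\|\varphi^{(k)}\|^2$. We write $\partial=d/dt$ and read differential equations on $(0,\tau)$ in the sense of distributions. For $M(s)=\sum_kM_ks^k$, the formal adjoint is $M^\dagger\varphi=\sum_k(-1)^kM_k^*\varphi^{(k)}$.

## II. Problem Statement

### A. Consistent Plants

Let $w=\operatorname{col}(y,u)$ collect $p\ge1$ outputs and $m\ge1$ inputs. Fix $\nu\ge1$ and set
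$$q=p+m,\qquad n=p\nu,\qquad d=qn+1,\qquad J=[\,I_p\;\;0_{p\times m}\,].$$
Let $\mathcal P_{\mathbb F}$ be the space of polynomial matrices
$$R(s)=a\,s^\nu J+\sum_{k=0}^{\nu-1}\theta_ks^k,\qquad a\in\mathbb F,\quad\theta_k\in\mathbb F^{p\times q}.$$
We write $\theta(R)=[\theta_0\,\cdots\,\theta_{\nu-1}]$ and identify $R$ with the column of its $d$ coefficients, so that $|R|^2=|a|^2+|\theta(R)|^2$.

A *plant* is an element $R=[\,D\;\;-N\,]$ with $a=1$. It stands for the observer-form realization, of order $n$, of $D(\partial)y=N(\partial)u$. Real plants include all systems with uniform observability index $\nu$, the class for which [3] constructs its filters. For $p=1$ they include all observable strictly proper systems of order $n$. Controllability is not required.

The dataset is a real signal $w\in L^2(0,\tau)$. Let $\Sigma=\operatorname{bdiag}(I_p,\sigma I_m)$ with $\sigma\in[0,1]$ known, so that $\sigma=0$ describes an exactly known input. The *misfit* of a plant is
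$$\operatorname{mis}(R)=\min\{\|v\|:\ R(\partial)(w-\Sigma v)=0\}.$$
Define
$$\mathcal S_{\mathbb F}(\varepsilon,r)=\{R\text{ a plant over }\mathbb F:\ \operatorname{mis}(R)\le\varepsilon,\ |\theta(R)|\le r\},$$
and omit the subscript when $\mathbb F=\mathbb R$.

A *bandwidth bound* is a number $\Omega$ with $\sum_k|\theta_k|^2\Omega^{2(k-\nu)}\le1$. Every plant satisfies this for large $\Omega$. We change the unit of time so that $\Omega=1$. Thus $\tau$ below equals $\Omega\tau$ in the original units, and we put $T=1+\tau$.

**Assumption 1.** A number $\varepsilon>0$ is known such that the true plant $R_*$ belongs to $\mathcal S(\varepsilon,1)$.

### B. Data-Driven Stabilization

Fix a real Hurwitz polynomial $\lambda(s)=s^\nu+\sum_{k<\nu}\lambda_ks^k$, with controller-form companion matrix $\Lambda_0$. Following [3], set $F=\Lambda_0\otimes I_q$ and $[\,L\;\;G\,]=\operatorname{col}(0,\dots,0,1)\otimes I_q$, and consider the controller
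$$\dot\zeta=F\zeta+Gu+Ly,\qquad u=K\zeta.\tag{1}$$
Its state is $\zeta=\operatorname{col}(\tilde w,\dots,\tilde w^{(\nu-1)})$, where $\lambda(\partial)\tilde w=w$. For a plant $R$, let
$$H_R=[\lambda_0J\,\cdots\,\lambda_{\nu-1}J]-\theta(R).$$
Then $y=H_R\zeta+\eta$ with $\eta=R(\partial)\tilde w$, and $\lambda(\partial)\eta=0$ along trajectories of $R$. If $F+LH_R+GK$ is Hurwitz, it follows that $\zeta$, $u$, and $y$ decay exponentially. By observability, so does the plant state.

**Definition 1.** A set of plants is *quadratically stabilizable* if there are real matrices $K$ and $P\succ0$ such that $\operatorname{He}((F+LH_R+GK)P)\prec0$ for all $R$ in the set.

The matrix $F+LH_R+GK$ is in block companion form, and its last block row consists of $-\theta(R)$ and $m$ freely assignable rows. Hence Definition 1 does not depend on $\lambda$. It is the notion used in [7] and [8, Def. 4.2].

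Our goal is a design that certifies stability for all of $\mathcal S(\varepsilon,1)$ and fails only if the data are uninformative at a polynomially larger noise level.

## III. Self-Consistent Filters

### A. Residuals

Let $\mathcal T=C_c^\infty((0,\tau);\mathbb C^p)$. For $R\in\mathcal P_{\mathbb C}$ and $\varphi\in\mathcal T$, put
$$b_R(\varphi)=\langle w,R^\dagger\varphi\rangle,\qquad\|\varphi\|_R=\|(R\Sigma)^\dagger\varphi\|.$$
All suprema over $\varphi$ are taken on $\mathcal T\setminus\{0\}$.

**Lemma 1.** Let $M$ be a polynomial matrix with $p$ rows such that $M^\dagger$ is injective on $\mathcal T$. Then
$$\min\{\|\rho\|:\ M(\partial)\rho=R(\partial)w\}=\sup_\varphi\frac{|b_R(\varphi)|}{\|M^\dagger\varphi\|}$$
whenever either side is finite. For fixed $M$ the minimizer is linear in $R$, and it is real if $M$ and $R$ are real.

*Proof:* The equation means that $\langle\rho,M^\dagger\varphi\rangle=b_R(\varphi)$ for all $\varphi\in\mathcal T$. So the norm of every solution is at least the supremum. If the supremum is finite, the Riesz theorem gives a unique solution in the closure of $M^\dagger\mathcal T$, and its norm equals the supremum. Uniqueness gives the last two claims. ∎

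Taking $M=R\Sigma$ for a plant $R$ gives
$$\operatorname{mis}(R)=\sup_\varphi|b_R(\varphi)|/\|\varphi\|_R.\tag{2}$$
Both the numerator and the denominator depend on $R$. Choosing a filter amounts to freezing the denominator.

Let $X\succ0$ be a real $d\times d$ matrix, written as $X=\sum_jR_jR_j^\top$ with $R_j\in\mathcal P_{\mathbb R}$. Define
$$\|\varphi\|_X^2=\sum_j\|\varphi\|_{R_j}^2,\qquad\operatorname{res}_X(R)=\sup_\varphi|b_R(\varphi)|/\|\varphi\|_X.$$
The map $R\mapsto\|\varphi\|_R^2$ is a nonnegative quadratic form. Therefore $\|\varphi\|_X^2$ depends only on $X$, and it is linear and nondecreasing in $X$. It also dominates a multiple of $\|\varphi\|_{H^\nu}^2$, so $\operatorname{res}_X$ is finite.

By spectral factorization, there is a real $p\times p$ polynomial matrix $\Lambda_X$ of degree $\nu$, with invertible leading coefficient and Hurwitz determinant, such that
$$\Lambda_X(\mathrm i\omega)\Lambda_X(\mathrm i\omega)^*=\sum_jR_j(\mathrm i\omega)\Sigma^2R_j(\mathrm i\omega)^*.\tag{3}$$
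Plancherel's theorem gives $\|\varphi\|_X=\|\Lambda_X^\dagger\varphi\|$. By Lemma 1, $\operatorname{res}_X(R)$ is the norm of the output of the filter $\Lambda_X^{-1}R$ driven by $w$, after the free responses of $\Lambda_X^{-1}$ are projected out. Consequently,
$$\operatorname{res}_X(R)^2=R^*Z(X)R,$$
where $Z(X)$ is a real Gram matrix of filtered signals and is nonincreasing in $X$. For $p=1$, these signals are linear combinations of $y$, the filter states, and the auxiliary signals of [3], with filter polynomial $\Lambda_X$. No derivative of the data is needed.

### B. The Iteration

The filter (3) does not amplify the noise for any plant in the ellipsoid described by $X$. Filtering the data with it therefore gives a valid new ellipsoid. We repeat this until the two ellipsoids nearly agree.

> **Algorithm 1: Filter Design**
>
> **Initialization:** dataset $w$, noise level $\varepsilon$, and $X_0=3I_d$.
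>
> **Iteration:** for $k=0,1,\dots$, compute $\Lambda_{X_k}$ from (3), filter the data to obtain $Z(X_k)$, and set
> $$X_{k+1}=3\big(I_d+\varepsilon^{-2}Z(X_k)\big)^{-1}.\tag{4}$$
> **Stopping rule:** if $X_k\preceq2X_{k+1}$, return $X=X_k$.

For the returned matrix, put $|R|_X^2=R^*X^{-1}R$ and
$$\mathcal E_{\mathbb F}(r)=\{R\text{ a plant over }\mathbb F:\ |R|_X\le r\},\qquad\mathcal E=\mathcal E_{\mathbb R}(1).$$
The bound $X\preceq3I_d$ and the stopping rule give, for all $R\in\mathcal P_{\mathbb C}$,
$$|R|^2\le3|R|_X^2,\qquad\operatorname{res}_X(R)^2\le6\varepsilon^2|R|_X^2.\tag{5}$$

The next estimate, proved in the Appendix, controls the number of steps.

**Lemma 2.** Let $\beta=3(8(n+1)T)^n$. If $R$ is a plant with $|\theta(R)|\le1$, then $\|\varphi\|_{H^\nu}\le\beta\|\varphi\|_R$ for all $\varphi\in\mathcal T$.

**Theorem 1.** Suppose that $\mathcal S(\varepsilon,1)\ne\emptyset$. Then Algorithm 1 stops at an index
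$$k\le\bar k:=d\log_2\big(1+\beta^2\|w\|^2/\varepsilon^2\big),$$
and $\mathcal S(\varepsilon,1)\subset\mathcal E$.

*Proof:* Let $R\in\mathcal S(\varepsilon,1)$, so that $|R|^2\le2$ and $RR^\top\preceq X_0$. If $RR^\top\preceq X_k$, then $\|\varphi\|_R\le\|\varphi\|_{X_k}$, and (2) gives $\operatorname{res}_{X_k}(R)\le\varepsilon$. Therefore
$$R^\top X_{k+1}^{-1}R=\tfrac13\big(|R|^2+\varepsilon^{-2}\operatorname{res}_{X_k}(R)^2\big)\le1,$$
which is equivalent to $RR^\top\preceq X_{k+1}$. This proves the inclusion by induction.

The map (4) preserves order and $X_1\preceq X_0$, so the sequence is nonincreasing. Whenever the stopping test fails, $\det X_{k+1}<\frac12\det X_k$. For any $R'\in\mathcal P_{\mathbb R}$, Lemma 2 gives
$$|b_{R'}(\varphi)|\le\|w\|\,|R'|\,\|\varphi\|_{H^\nu}\le\beta\|w\|\,|R'|\,\|\varphi\|_{X_k}.$$
Hence every iterate satisfies $X_k\succeq3(1+\beta^2\|w\|^2/\varepsilon^2)^{-1}I_d$. Comparing determinants shows that the test fails at most $\bar k$ times. ∎

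Thus the number of steps is polynomial in $d$ and logarithmic in $T$ and $\|w\|/\varepsilon$. Each step consists of a spectral factorization, a pass over the data, and a matrix inversion. We count these operations as exact and do not study bit complexity.

### C. Tightness

Let $R_c$ be the plant of least norm $|\cdot|_X$. From now on, $R_1,\dots,R_{d-1}$ is a real $|\cdot|_X$-orthonormal basis of the subspace $a=0$, and $R_d=R_c/|R_c|_X$. Then $X=\sum_{j\le d}R_jR_j^\top$, and every plant has the form
$$R=R_c+\sum_{j<d}z_jR_j,\qquad|R|_X^2=|R_c|_X^2+|z|^2,\qquad|R_c|_X^2\ge\tfrac13.\tag{6}$$
The last inequality follows from (5) and $|R_c|\ge1$.

**Theorem 2.** Let $p=1$, let $X$ be returned by Algorithm 1 for any $w$ and $\varepsilon>0$, and put
$$C=10^5\,d^3\sqrt{1+\tau}.\tag{7}$$
For every $R\in\mathcal E_{\mathbb F}(1)$ there is $\Delta\in\mathcal P_{\mathbb F}$ with $a=0$ such that
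$$R+t\Delta\in\mathcal S_{\mathbb F}(C\varepsilon,6)\quad\text{for all }t\in\mathbb F\text{ with }|t|=1.\tag{8}$$
Moreover, (8) holds with probability at least $1/4$ for
$$\Delta=d^{-1/2}\sum_{j<d}g_jR_j,\tag{9}$$
where the $g_j$ are independent standard Gaussians over $\mathbb F$ with $\mathbb E|g_j|^2=1$.

For real plants, Theorems 1 and 2 give
$$\boxed{\ \mathcal S(\varepsilon,1)\ \subset\ \mathcal E\ \subset\ \tfrac12\mathcal S(C\varepsilon,6)+\tfrac12\mathcal S(C\varepsilon,6).\ }\tag{10}$$
So any property that is convex in the coefficients and holds on $\mathcal S(C\varepsilon,6)$ also holds on $\mathcal E$. The numerical constants have not been optimized.

**Remark 1.** By (5), all plants in $\mathcal E$ have a small residual. Their misfit can still be large, because $|R(\mathrm i\omega)\Sigma|$ may fall far below $|\Lambda_X(\mathrm i\omega)|$, for instance at an undamped resonance. The proof, given in the Appendix, has two steps. First, on a record of length $\tau$, the imaginary axis can be replaced at constant cost by any vertical line within distance $1/T$, and one such line avoids the zeros of the plant. Second, on that line the ratio of the two moduli is controlled by polynomially many linear functionals of the plant. A random perturbation keeps all of them away from zero.

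For complex coefficients, the midpoint property holds with a factor independent of $\tau$. The proof is also in the Appendix.

**Proposition 1.** Under the hypotheses of Theorem 2, every $R\in\mathcal E_{\mathbb C}(1)$ is the midpoint of two plants in $\mathcal S_{\mathbb C}(3\cdot10^5d^2\varepsilon,6)$.

Theorems 1 and 2 also give an approximation guarantee for total least squares with no increase of the model order.

**Corollary 1.** Let $p=1$, and run Algorithm 1 for $k\le\bar k$ on any $w$ and $\varepsilon>0$. If it does not stop, or if $\mathcal E=\emptyset$, then no real plant with $|\theta|\le1$ has misfit at most $\varepsilon$. Otherwise, for $\Delta$ as in (9) with $\mathbb F=\mathbb R$, the real plant $R_c+\Delta$ of order $n$ has misfit at most $C\varepsilon$ with probability at least $1/4$.

## IV. Data-Driven Stabilization

Let $p=1$ and let Assumption 1 hold. Put $r_0=(1-|R_c|_X^2)^{1/2}$ and $H_c=H_{R_c}$, and let $\Theta$ have rows $r_0\theta(R_j)$, $j<d$. By (6), the plants in $\mathcal E_{\mathbb F}(1)$ are those with
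$$H_R=H_c-z^\top\Theta,\qquad z\in\mathbb F^{d-1},\quad|z|\le1.\tag{11}$$

> **Algorithm 2: Data-Driven Stabilization**
>
> **Filter design:** run Algorithm 1 and form $H_c$ and $\Theta$.
>
> **Gain computation:** find $P\succ0$ and $Y$ such that
> $$\begin{bmatrix}\operatorname{He}\big((F+LH_c)P+GY\big)+LL^\top&P\Theta^\top\\ \Theta P&-I\end{bmatrix}\prec0.\tag{12}$$
> **Deployment:** use controller (1) with $K=YP^{-1}$ and any initial state.

Inequality (12) is the standard robust design for an ellipsoid [2], [7]. The filter $\Lambda_X$ only processes the data, and the online filter $\lambda$ remains arbitrary.

**Theorem 3.** Let $p=1$, let Assumption 1 hold, and let $C$ be given by (7). Then:

1) For every solution of (12), controller (1) stabilizes every plant in $\mathcal S(\varepsilon,1)$, and this set is quadratically stabilizable.

2) If $\mathcal S(C\varepsilon,6)$ is quadratically stabilizable, then (12) is feasible.

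3) If one real proper LTI controller, of any order, internally stabilizes every plant in $\mathcal S_{\mathbb C}(C\varepsilon,6)$, then (12) is feasible.

*Proof:* Petersen's lemma [19], [2] states that, for real symmetric $Q$, the inequality $Q-\operatorname{He}(Lz^\top\Theta P)\prec0$ holds for all real $|z|\le1$ if and only if
$$Q+\alpha LL^\top+\alpha^{-1}P\Theta^\top\Theta P\prec0$$
for some $\alpha>0$. Take $Q=\operatorname{He}((F+LH_c)P+GY)$, divide $P$ and $Y$ by $\alpha$, and apply a Schur complement. This shows that
$$\text{(12) is feasible}\iff\mathcal E\text{ is quadratically stabilizable},\tag{13}$$
and that each solution of (12) gives a pair $K,P$ as in Definition 1.

*1):* This follows from $\mathcal S(\varepsilon,1)\subset\mathcal E$.

*2):* The inequality in Definition 1 is affine in $R$. By (10), it passes from $\mathcal S(C\varepsilon,6)$ to $\mathcal E$.

*3):* Let the controller be $\dot\xi=A_k\xi+B_ky$, $u=C_k\xi+D_ky$, with transfer matrix $\mathcal K(s)$, and let $c(s)=\det(sI-A_k)$. The closed-loop characteristic polynomial for the plant $R$ is
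$$\chi_R(s)=R(s)\operatorname{col}\big(c(s),\,c(s)\mathcal K(s)\big).$$
We use the same formula to define $\chi_\Delta$ when $a=0$.

Fix $R\in\mathcal E_{\mathbb C}(1)$ and take $\Delta$ from Theorem 2. Then $\chi_R+t\chi_\Delta$ is Hurwitz for every complex $t$ with $|t|=1$. Hence $|\chi_R(s)|\ne|\chi_\Delta(s)|$ throughout the closed right half-plane. This half-plane is connected and $\deg\chi_\Delta<\deg\chi_R$, so $|\chi_R|>|\chi_\Delta|$ on it. Thus $\chi_R$ is Hurwitz.

We now pass to a static gain by the usual $H_\infty$ argument (see, e.g., [20]). The realization $(F+LH_R,G,H_R)$ has transfer matrix $N/D$ and characteristic polynomial $\lambda^mD$. Its interconnection with the controller therefore has characteristic polynomial $\lambda^m\chi_R$. By (11), its state matrix is $\mathbf A-\mathbf Bz^\top\mathbf C$, where
$$\mathbf B=\begin{bmatrix}L+GD_k\\B_k\end{bmatrix},\qquad\mathbf C=[\,\Theta\;\;0\,],\qquad\mathbf A=\begin{bmatrix}F&GC_k\\0&A_k\end{bmatrix}+\mathbf B[\,H_c\;\;0\,].$$
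This matrix is Hurwitz for all complex $|z|\le1$. So $\mathbf A$ is Hurwitz and $1+z^\top\mathbf C(\mathrm i\omega I-\mathbf A)^{-1}\mathbf B$ never vanishes, which means that $\|\mathbf C(sI-\mathbf A)^{-1}\mathbf B\|_\infty<1$. The bounded real lemma gives a real $\mathbf P\succ0$ with
$$\operatorname{He}(\mathbf A\mathbf P)+\mathbf B\mathbf B^\top+\mathbf P\mathbf C^\top\mathbf C\mathbf P\prec0.$$
Let $\operatorname{col}(P,P_{21})$ be the first block column of $\mathbf P$. The upper-left block of the last inequality is the Schur complement form of (12), with
$$Y=D_kH_cP+C_kP_{21}+D_k\big(L+\tfrac12GD_k\big)^\top.\qquad∎$$

**Remark 2.** Infeasibility of (12) is thus a statement about the experiment. It proves that no method can quadratically stabilize the plants consistent with the record at level $C\varepsilon$.

## V. Data-Driven Output Regulation

Keep $p=1$, and let the output be the signal to be regulated. As in [3], suppose that the plant and the record are affected by a neutrally stable exosystem with known minimal polynomial $m_S$. Its initial state and the matrices through which it acts are unknown and may be arbitrarily large. The consistency condition becomes
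$$m_S(\partial)R(\partial)(w-\Sigma v)=0.\tag{14}$$
In this section, the misfit and the sets $\mathcal S$ are defined by (14).

Equation (14) is the earlier consistency condition tested only on the subspace $m_S^\dagger\mathcal T$. Lemma 1 holds on this subspace, with $m_S(\partial)$ applied to both sides of its equation. The remaining estimates in the proofs of Theorems 1 and 2 hold for each test function separately. Both theorems therefore remain valid with the same constants. The only change in Algorithm 1 is that the solutions of $m_S(\partial)\Lambda_X(\partial)\rho=0$ are projected out, which corresponds to the enlarged auxiliary dynamics of [3].

Let $\dot\xi=S_0\xi+\Gamma_0y$ be an internal model, with $(S_0,\Gamma_0)$ controllable and $\det(sI-S_0)=m_S(s)$. In (1), (12), and Definition 1, replace $F,G,L,H_R,\Theta$ by
$$\operatorname{bdiag}(F,S_0),\quad\operatorname{col}(G,0),\quad\operatorname{col}(L,\Gamma_0),\quad[\,H_R\;\;0\,],\quad[\,\Theta\;\;0\,].$$

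**Corollary 2.** Let $p=1$ and let Assumption 1 hold for (14). Every solution of the augmented LMI gives a controller that, for each plant in $\mathcal S(\varepsilon,1)$, achieves internal stability and $y(t)\to0$ for all exogenous signals. The LMI is feasible whenever $\mathcal S(C\varepsilon,6)$ is quadratically stabilizable with the augmented matrices.

*Proof:* Stability and feasibility follow exactly as in items 1 and 2 of Theorem 3. A stabilizing controller that contains the internal model achieves regulation [21, Prop. 4.3]. ∎

## VI. Further Properties of the Filter Design

### A. MIMO Scenario

Let $p$ be arbitrary and let Assumption 1 hold. With $r_0$ as in Section IV, the $2(d-1)$ plants
$$R_c\pm r_0\sqrt{d-1}\,R_j,\qquad j<d,\tag{15}$$
belong to $\mathcal E_{\mathbb R}(\sqrt d)$, and their convex hull contains $\mathcal E$. Consider the LMIs
$$P\succ0,\qquad\operatorname{He}\big((F+LH_R)P+GY\big)\prec0\quad\text{for all }R\text{ in (15)}.\tag{16}$$
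By Theorem 1, every solution gives a gain $K=YP^{-1}$ that stabilizes all of $\mathcal S(\varepsilon,1)$. No bound on the filtered noise has to be supplied.

For the converse, define
$$\operatorname{res}_*(R)=\sup_\varphi\frac{|b_R(\varphi)|}{\|\varphi\|_{R_*}},\qquad g_*(R)=\sup_\varphi\frac{\|\varphi\|_R}{\|\varphi\|_{R_*}}.$$
Both are finite by Lemma 2. Let $\varepsilon_*$ be the infimum of $\operatorname{res}_*(\Delta)/g_*(\Delta)$ over nonzero real $\Delta$ with $a=0$. It is the smallest residual caused by a perturbation of the plant of unit relative size. It is positive exactly when the data satisfy no nontrivial equation $\Delta(\partial)w=0$ of degree less than $\nu$.

**Theorem 4.** Let Assumption 1 hold with $\varepsilon\le\varepsilon_*/(50\sqrt d)$. Then
$$\|\varphi\|_{R_*}\le\|\Lambda_X^\dagger\varphi\|\le2\|\varphi\|_{R_*}\quad\text{for all }\varphi\in\mathcal T,$$
and $\mathcal E_{\mathbb R}(r)\subset\mathcal S(7r\varepsilon,2r)$ for $1\le r\le\sqrt d$. In particular,
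$$\mathcal S(\varepsilon,1)\subset\mathcal E\subset\mathcal S(7\varepsilon,2),$$
and (16) is feasible whenever $\mathcal S(7\sqrt d\,\varepsilon,2\sqrt d)$ is quadratically stabilizable.

*Proof:* The first inequality follows from $R_*R_*^\top\preceq X$. Let $\bar g=\sup_\varphi\|\varphi\|_X/\|\varphi\|_{R_*}$, which is finite by Lemma 2. For real $\Delta$ with $a=0$, (5) gives
$$g_*(\Delta)\le\frac{\operatorname{res}_*(\Delta)}{\varepsilon_*}\le\frac{\bar g\operatorname{res}_X(\Delta)}{\varepsilon_*}\le\frac{\bar g\,|\Delta|_X}{20\sqrt d}.\tag{17}$$
By (6), $|R_c-R_*|_X\le1$ and $|R_c|_X\ge1/\sqrt3$. Since $d\ge3$, it follows that $g_*(R_d)\le\sqrt3+\bar g/20$. Therefore
$$\bar g\le g_*(R_d)+\Big(\sum_{j<d}g_*(R_j)^2\Big)^{1/2}\le\sqrt3+\bar g/10,$$
and $\bar g\le2$.

For $R\in\mathcal E_{\mathbb R}(r)$ we have $|R-R_*|_X\le2\sqrt d$, so (17) gives $g_*(R-R_*)\le1/5$. Thus $\|\varphi\|_R\ge\frac45\|\varphi\|_{R_*}\ge\frac25\|\varphi\|_X$. By (2) and (5),
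$$\operatorname{mis}(R)\le\tfrac52\sqrt6\,r\varepsilon\le7r\varepsilon,\qquad|\theta(R)|\le\sqrt3\,r\le2r.$$
The last claim follows by taking $r=\sqrt d$. ∎

In this regime, Algorithm 1 recovers, within a factor of two, the filter that one would choose if the true plant were known.

### B. Filters Chosen in Advance

Let $p=m=\sigma=1$, and let $\Lambda$ be any real polynomial of degree at least $n$. Put
$$\operatorname{res}_\Lambda(R)=\sup_\varphi\frac{|b_R(\varphi)|}{\|\Lambda^\dagger\varphi\|},\qquad g_\Lambda(R)=\sup_\varphi\frac{\|\varphi\|_R}{\|\Lambda^\dagger\varphi\|}.$$
If the noise is $v$, then $b_{R_*}(\varphi)=\langle v,R_*^\dagger\varphi\rangle$. Hence $g_\Lambda(R_*)\varepsilon$ is the smallest bound on the residual of the true plant that is valid for all $\|v\|\le\varepsilon$. A design based on $\Lambda$ and such a bound, as in [7], must therefore stabilize at least the set
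$$\mathcal E_\Lambda=\{R\text{ a real plant}:\ |\theta(R)|\le1,\ \operatorname{res}_\Lambda(R)\le g_\Lambda(R_*)\varepsilon\}.$$

**Theorem 5.** Let $p=m=\sigma=1$. For each $n$ there is $c_n>0$ with the following property. For every $\tau\ge1$ there are two plants with $|\theta|\le1$, each with an exact trajectory on $[0,\tau]$, such that:

1) Algorithm 2 succeeds on both datasets for all $\varepsilon\in(0,c_n]$.

2) For every $\Lambda$, on at least one of the datasets, $\mathcal E_\Lambda$ contains an unstabilizable plant for all $\varepsilon\ge\tau^{-n/2}$.

*Proof:* Choose a real $\psi\in C_c^\infty(0,1)$ such that $w^\circ=\operatorname{col}(\psi,\psi^{(n)})$ has unit norm. It is a trajectory of $R^\circ=[\,s^n\;\;-1\,]$. The *fast* dataset is $w^\circ$ extended by zero to $[0,\tau]$, with plant $R^\circ$. The *slow* dataset is $\tau^{-1/2}w^\circ(t/\tau)$, with plant $[\,s^n\;\;-\tau^{-n}\,]$.

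*1):* First consider $w^\circ$ on $[0,1]$. If $R=[\,D\;\;-N\,]\in\mathcal P_{\mathbb R}$ annihilates $w^\circ$, then $(D-Ns^n)(\partial)\psi=0$. Since $\psi$ is nonzero and has compact support, $D=Ns^n$. So $R$ is a multiple of $R^\circ$. This has two consequences.

First, $\operatorname{res}_*(\Delta)\ge c|\Delta|$ on the subspace $a=0$, for some $c>0$. Also $g_*(\Delta)\le\sup_\omega|\Delta(\mathrm i\omega)|/|R^\circ(\mathrm i\omega)|\le\sqrt n\,|\Delta|$. Hence $\varepsilon_*\ge c/\sqrt n$.

Second, consider any sequence of real plants with misfit tending to zero. Since $|b_R(\varphi)|\le\operatorname{mis}(R)\,|R|\,\|\varphi\|_{H^n}$, every limit point of $R/|R|$ annihilates $w^\circ$. The plants therefore converge to $R^\circ$. The pair $(F+LH_{R^\circ},G)$ is feedback equivalent to a chain of $2n$ integrators, so a neighborhood of $R^\circ$ is quadratically stabilizable. Thus $\mathcal S(\varepsilon^\circ,\infty)$ is quadratically stabilizable for some $\varepsilon^\circ>0$.

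Both conclusions hold for the two datasets with the same constants. For the fast one, lengthening the record can only increase misfits and residuals, and the bound on $g_*$ is unchanged. For the slow one, the substitution $R(s)\mapsto\tau^{-n}R(\tau s)$ preserves the misfit and $\varepsilon_*$. It also preserves quadratic stabilizability, because it changes the closed-loop companion matrices by a common similarity and the factor $1/\tau$. By Theorem 4 and (13), we may take $c_n=\min\{\varepsilon^\circ/7,\ c/(50\sqrt{nd})\}$.

*2):* Let $\alpha_j=\sup_\varphi\|\varphi^{(j)}\|/\|\Lambda^\dagger\varphi\|$ for $j\in\{0,n\}$. These numbers are positive and finite. The plant $R^0=[\,s^n\;\;0\,]$ is unstabilizable, and
$$b_{R^0}(\varphi)=(-1)^n\langle y,\varphi^{(n)}\rangle=\langle y^{(n)},\varphi\rangle.$$
On the fast dataset, $\operatorname{res}_\Lambda(R^0)\le\alpha_n$ and $g_\Lambda(R_*)\ge\alpha_0$. So $R^0\in\mathcal E_\Lambda$ once $\varepsilon\ge\alpha_n/\alpha_0$.

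On the slow dataset, $y^{(n)}=\tau^{-n}u$ gives $\operatorname{res}_\Lambda(R^0)\le\tau^{-n}\alpha_0$, while $g_\Lambda(R_*)\ge\alpha_n$. So $R^0\in\mathcal E_\Lambda$ once $\varepsilon\ge\tau^{-n}\alpha_0/\alpha_n$.

The product of the two thresholds is $\tau^{-n}$, so one of them is at most $\tau^{-n/2}$. ∎

Consequently, no design of this type with a filter chosen in advance admits a bound on its conservatism that is polynomial in $n$ and $\tau$.

## VII. Conclusion

Under measurement noise, the filter determines how much of the information in a record is available to the design. For single-output plants, a filter computed by a monotone iteration gives an LMI whose conservatism for quadratic stabilization is polynomially bounded on every dataset. Filters chosen in advance have no such bound.

Three questions remain open here. For several outputs, our converse needs the signal-to-noise condition of Theorem 4. For real coefficients, we have not determined whether another tractable design can avoid the factor $\sqrt{1+\tau}$. Finally, the constants are worst-case estimates, and the iteration has not been evaluated numerically.

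## Appendix: Technical Proofs

### A. Proof of Lemma 2

Let $R=[\,D\;\;-N\,]$ and $\psi=D^\dagger\varphi$, so that $\|\psi\|\le\|\varphi\|_R$. The vector $\Phi=\operatorname{col}(\varphi,\dots,\varphi^{(\nu-1)})$ has compact support and satisfies $\dot\Phi=A\Phi+B\psi$. Here $A$ is an $n\times n$ block companion matrix of spectral norm at most $2$, and $B$ has spectral norm $1$.

Put $h=1/(2(n+1)T)$. The $n+1$ strips $|\operatorname{Re}s-(2i-1)h|<h$, $1\le i\le n+1$, are disjoint, so one of them contains no eigenvalue of $A$. Let $\operatorname{Re}s=\gamma$ be its central line, with $0<\gamma<1/T$.

In a unitary Schur form of $A$, the strictly triangular part has spectral norm at most $4$. The finite Neumann series bounds the spectral norm of $(sI-A)^{-1}$ on this line by
$$h^{-1}\sum_{k<n}(4/h)^k\le\tfrac13(4/h)^n.$$
Plancherel's theorem for $e^{-\gamma t}\Phi$, together with $e^{\gamma\tau}<3$, gives $\|\Phi\|\le(4/h)^n\|\psi\|$. Finally, $\|\varphi^{(\nu)}\|\le\|\psi\|+\|\Phi\|$, so $\|\varphi\|_{H^\nu}\le\|\psi\|+2\|\Phi\|\le\beta\|\psi\|$. ∎

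### B. Proof of Theorem 2

Here $p=1$ and $\nu=n$. Every $\tilde R\in\mathcal E_{\mathbb F}(3)$ satisfies $|\theta(\tilde R)|\le3\sqrt3<6$ by (5). We bound its misfit in Steps 1 and 2, and choose $\Delta$ in Step 3.

*1) A bound on vertical lines.* Let
$$M=[\,R_1\Sigma\;\cdots\;R_d\Sigma\,],\qquad W(s)=|M(s)|^2=\sum_j|R_j(s)\Sigma|^2.$$
The $R_j$ span a space containing the constant rows, so $W(s)>0$ for all $s$. Also $\|M^\dagger\varphi\|=\|\varphi\|_X$. By Lemma 1 and (5), there are functions $\rho_j$ with
$$b_{R_j}(\varphi)=\langle\rho_j,M^\dagger\varphi\rangle,\qquad\|\rho_j\|^2\le6\varepsilon^2.$$
Define
$$\hat\rho(s)=\int_0^\tau e^{-st}\rho\,dt,\qquad\check\varphi(s)=\int_0^\tau e^{\bar st}\varphi\,dt,\qquad U(s)=\frac1{2\pi}\sum_j|\hat\rho_j(s)|^2.$$
Fix $\gamma\in[0,1/T]$ and let $s=\gamma+\mathrm i\omega$. Then $\hat\rho$ and $\check\varphi$ are the Fourier transforms of $e^{-\gamma t}\rho$ and $e^{\gamma t}\varphi$. In particular,
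$$\int U(\gamma+\mathrm i\omega)\,d\omega\le6d\varepsilon^2.\tag{18}$$

Write $\tilde R=\sum_jc_jR_j$ with $|c|\le3$, and put $\rho=\sum_jc_j\rho_j$. Then $|\hat\rho|^2/(2\pi)\le9U$. Integration by parts shows that the transform of $e^{\gamma t}M^\dagger\varphi$ is $M(s)^*\check\varphi(s)$. Parseval's identity and $\gamma\tau\le1$ give
$$b_{\tilde R}(\varphi)=\frac1{2\pi}\int\overline{\check\varphi(s)}\,M(s)\hat\rho(s)\,d\omega,\qquad\frac1{2\pi}\int|\tilde R(s)\Sigma|^2|\check\varphi(s)|^2\,d\omega\le e^2\|\varphi\|_{\tilde R}^2.$$
On any such line where $\tilde R\Sigma$ does not vanish, the Cauchy–Schwarz inequality and (2) yield
$$\operatorname{mis}(\tilde R)^2\le9e^2\int U(s)\,\frac{W(s)}{|\tilde R(s)\Sigma|^2}\,d\omega.\tag{19}$$

*2) Reduction to finitely many functionals.* For $|s|\ge16$ we have $\sum_{k<n}|s|^{2k}\le|s|^{2n}/255$. The first entry of $\tilde R(s)\Sigma$ then has modulus at least $(1-6/\sqrt{255})|s|^n\ge|s|^n/2$. Moreover, $X\preceq3I_d$ gives $W(s)\le3(1+q/255)|s|^{2n}\le3q|s|^{2n}$. Hence
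$$W(s)/|\tilde R(s)\Sigma|^2\le12q\quad\text{for }|s|\ge16.\tag{20}$$

Put $h=1/(2dT)$ and consider the $d$ lines $\operatorname{Re}s=(2i-1)h$, $1\le i\le d$. Divide the part $|\omega|\le16$ of each line into $\lceil32n/h\rceil$ equal closed segments, called *cells*. Each cell has length at most $h/n$, and their total number satisfies
$$N_0\le65\,nd^2T.$$
For a cell $I$, let $\mu_I=\int_IU\,d\omega$. By (18), $\sum_I\mu_I\le6d^2\varepsilon^2$.

Let $s_I$ maximize $W$ on $I$. Among the $q$ entries of $R'(s_I)\Sigma$, viewed as linear functionals of $R'$, there is one, say $f$, with $\sum_j|f(R_j)|^2\ge W(s_I)/q$. If $\mathbb F=\mathbb R$, replace $f$ by its real or imaginary part, keeping at least half of this sum. After normalization, we obtain a linear functional $f_I:\mathcal P_{\mathbb F}\to\mathbb F$ with
$$\sum_j|f_I(R_j)|^2=1,\qquad|R'(s_I)\Sigma|^2\ge\frac{W(s_I)}{2q}\,|f_I(R')|^2\quad\text{for all }R'\in\mathcal P_{\mathbb F}.\tag{21}$$
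The cells, the numbers $\mu_I$, and the functionals $f_I$ do not depend on $\tilde R$.

The nonzero entries of $\tilde R\Sigma$ have at most $qn=d-1$ zeros in total. The open strips of half-width $h$ around the $d$ lines are disjoint. So one of the lines, which may depend on $\tilde R$, is at distance at least $h$ from all these zeros.

On that line, each nonzero entry $r$ satisfies $|r'/r|\le n/h$. Hence $|\tilde R(s)\Sigma|\ge e^{-1}|\tilde R(s_I)\Sigma|$ on each of its cells $I$. With $W(s)\le W(s_I)$ and (21), this gives
$$W(s)/|\tilde R(s)\Sigma|^2\le2e^2q/|f_I(\tilde R)|^2\quad\text{for }s\in I.$$
Apply (19) on this line, use (18) and (20) for $|\omega|\ge16$, and enlarge the sum to all cells. For every $\tilde R\in\mathcal E_{\mathbb F}(3)$ at which no $f_I$ vanishes, we obtain
$$\operatorname{mis}(\tilde R)^2\le9e^2\Big(2e^2q\sum_I\frac{\mu_I}{|f_I(\tilde R)|^2}+72qd\varepsilon^2\Big).\tag{22}$$

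*3) A random direction.* Fix $R\in\mathcal E_{\mathbb F}(1)$ and draw $\Delta$ as in (9). Since $\mathbb E|\Delta|_X^2\le1$, the event $\mathcal A=\{|\Delta|_X\le2\}$ has probability at least $3/4$. On $\mathcal A$, all plants $R+t\Delta$ with $|t|=1$ belong to $\mathcal E_{\mathbb F}(3)$. Define
$$\ell_I=\min_{t\in\mathbb F,\,|t|=1}|f_I(R+t\Delta)|=\big|\,|f_I(R)|-|f_I(\Delta)|\,\big|.$$
We claim that, with $\kappa=20\sqrt d$,
$$\mathbb P(\mathcal A\cap\{\ell_I<\delta\})\le\kappa\delta\quad\text{for all }\delta>0.\tag{23}$$
Let $\alpha_I=(\sum_{j<d}|f_I(R_j)|^2)^{1/2}$. There are two cases.

- If $\alpha_I\ge1/10$, then $f_I(\Delta)$ is a centered Gaussian over $\mathbb F$ with variance $\alpha_I^2/d$. For either field, its modulus has density at most $\sqrt d/\alpha_I\le10\sqrt d$. This gives (23).
- If $\alpha_I<1/10$, then on $\mathcal A$ the plant $R+t\Delta$ has the form (6) with $|z|\le3$. Hence $\ell_I\ge\sqrt{0.99/3}-0.3>1/4$. The probability in (23) is then zero for $\delta\le1/4$, while $\kappa\delta>1$ for $\delta>1/4$.

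Set $\delta_0=1/(4\kappa N_0)$. By (23) and a union bound, the probability that $\mathcal A$ holds and some $\ell_I<\delta_0$ is at most $1/4$. Next, integrating (23) gives
$$\mathbb E\big[\ell_I^{-2}\,\mathbf 1_{\mathcal A\cap\{\ell_I\ge\delta_0\}}\big]\le\int_0^{\delta_0^{-2}}\kappa x^{-1/2}\,dx=8\kappa^2N_0.$$
By Markov's inequality, the sum of these truncated variables with weights $\mu_I$ exceeds $32\kappa^2N_0\sum_I\mu_I$ with probability at most $1/4$.

It follows that, with probability at least $1/4$, the event $\mathcal A$ holds, every $\ell_I$ is at least $\delta_0$, and
$$\sum_I\mu_I\ell_I^{-2}\le32\cdot400d\cdot65nd^2T\cdot6d^2\varepsilon^2\le5\cdot10^6\,nd^5T\varepsilon^2.$$
On this event, (22) and $qn<d$ give, for all $|t|=1$,
$$\operatorname{mis}(R+t\Delta)^2\le9e^2\big(10^7e^2d^6T+72d^2\big)\varepsilon^2\le10^{10}d^6T\varepsilon^2.$$
This proves (8). ∎

### C. Proof of Proposition 1

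Let $V(\omega)$ be the $d\times q$ matrix with rows $R_j(\mathrm i\omega)\Sigma/\Lambda_X(\mathrm i\omega)$. By (3), $|V(\omega)|=1$. Every real-linear functional of $V(\omega)$ is a real polynomial of degree at most $2n$ divided by $|\Lambda_X(\mathrm i\omega)|^2$. So the curve $V$ meets almost every hyperplane through the origin at most $2n$ times. By Crofton's formula, the length of a curve on the unit sphere is $\pi$ times its mean number of such intersections. Hence $V$ has length at most $2\pi n$.

Put $\delta=1/(16800\,nd\sqrt q)$. Choose at most $42n\sqrt q/\delta$ points of the curve so that each point of the curve is within distance $\delta/(6\sqrt q)$ of one of them. At each chosen point, the construction of (21) gives a normalized complex functional $f$ with
$$|R'(\mathrm i\omega)\Sigma|\ge|\Lambda_X(\mathrm i\omega)|\,|f(R')|/\sqrt q\quad\text{for all }R'\in\mathcal P_{\mathbb C}.$$

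Draw $\Delta$ as in (9) with $\mathbb F=\mathbb C$. A complex Gaussian of variance $\varsigma^2$ lies in a given disc of radius $\delta$ with probability at most $\delta^2/\varsigma^2$. The two cases used for (23) therefore give, for each sign,
$$\mathbb P\big(\mathcal A\cap\{|f(R\pm\Delta)|<\delta\}\big)\le100\,d\delta^2.$$
The union over both signs and all chosen points has probability at most $1/2$. Hence there is $\Delta$ with $|\Delta|_X\le2$ for which all these values have modulus at least $\delta$.

Let $\tilde R=R\pm\Delta$. Since $|\tilde R|_X\le3$, passing to the nearest chosen point gives
$$|\tilde R(\mathrm i\omega)\Sigma|\ge\frac{\delta}{2\sqrt q}\,|\Lambda_X(\mathrm i\omega)|\quad\text{for all }\omega.$$
By Plancherel's theorem, (2), and (5),
$$\operatorname{mis}(\tilde R)\le\frac{2\sqrt q}{\delta}\,3\sqrt6\,\varepsilon\le3\cdot10^5d^2\varepsilon.$$
As before, $|\theta(\tilde R)|<6$. ∎
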